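# On the Approximability of Size-Normalized Clustering with Two Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The problem of splitting a weighted graph on $n$ vertices into two clusters is studied, when each cluster is charged its internal weight divided by its size. This is the 2-means objective for arbitrary dissimilarities. The best approximation ratio attainable in polynomial time is determined up to a factor $n^{\varepsilon}$, for every range of weights. If $R$ is the ratio of the largest to the smallest positive weight, the answer is $n^{1/3}$ for $R\le n^{1/3}$, it is $(nR)^{1/4}$ for $n^{1/3}\le R\le n$, and it is $n^{1/2}$ for $R\ge n$. A deterministic algorithm attains these ratios within a factor $O(\log^3 n)$, and improving any of the exponents is NP-hard. Tight bounds are also obtained for overlapping clusters and for normalization by higher powers of the size. Keywords: clustering, hardness of approximation, graph partitioning.

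## I. INTRODUCTION

A common way to judge a cluster is to add up the dissimilarities between its members and divide by the number of members. For squared euclidean distances this is the k-means criterion. The same formula is used when the dissimilarities come from measurements or judgments and have no geometric structure [HB, RLKB]. We ask how well it can then be minimized when there are only two clusters.

Let $G=(V,E,W)$ be an undirected graph with $n\ge2$ vertices and non-negative rational edge weights. For $A\subseteq V$, let $S(A)$ be the total weight of the edges with both ends in $A$. A *2-split* is a partition $(A,B)$ of $V$ into two nonempty clusters. Its value is
$$f(A,B)=\frac{S(A)}{|A|}+\frac{S(B)}{|B|},$$
and $f^*$ denotes the least value of a 2-split. In the notation of Gonzalez [G], minimizing $f$ is the 2-g$\Sigma1/|\cdot|\Sigma$ problem. An algorithm has *ratio* $\rho$ if it always returns a 2-split of value at most $\rho f^*$. The *range* $R$ of $G$ is its largest weight divided by its smallest positive weight, so unweighted graphs have $R=1$.

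We also write $U(A,B)=S(A)+S(B)$ for the uncut weight. Every 2-split satisfies
$$\frac{U(A,B)}{n}\le f(A,B)\le\frac{U(A,B)}{\min(|A|,|B|)}.\tag{1}$$

Gonzalez [G] lists five objective functions for graphs. He notes that the method of Sahni and Gonzalez [SG] makes all five hard to approximate when the number $k$ of clusters is part of the input. The reason is that a k-split of value zero is a proper coloring. This settles every $k\ge3$, but it gives no information for $k=2$, because bipartite graphs are easy to recognize. In fact, four of the five objectives become tractable, or nearly so, with two clusters. Table 1 shows their status, with $M(A)$ denoting the largest weight inside $A$.

| Objective | Value of $(A,B)$ | Status for two clusters |
|---|---|---|
| MM | $\max\{M(A),M(B)\}$ | polynomial time [Br] |
| $\Sigma$M | $M(A)+M(B)$ | polynomial time [HJ] |
| $\Sigma\Sigma$ | $S(A)+S(B)$ | ratio $O(\sqrt{\log n})$ [ACMM] |
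| M$\Sigma$ | $\max\{S(A),S(B)\}$ | ratio $O(\sqrt{\log n})$, from $\Sigma\Sigma$ |
| $\Sigma1/\lvert\cdot\rvert\Sigma$ | $f(A,B)$ | this paper |

Table 1. Two clusters in an arbitrary graph

The following is known about the fifth objective. For squared euclidean weights, exact minimization is NP-hard [ADHP] and there is an approximation scheme [KSS]. Roth, Laub, Kawanabe and Buhmann [RLKB] observed that adding a large constant $c$ to the weight of every pair makes any instance squared euclidean. This adds $c(n-2)/2$ to the value of every 2-split, so it preserves optimal solutions but not ratios. Darlay, Brauner and Moncel [DBM] studied sums of cluster densities in unweighted graphs with a free number of clusters.

Adding $n$ isolated vertices reduces the $\Sigma\Sigma$ problem to ours with the loss of a factor of two. Hence the recently announced NP-hardness of every constant ratio for $\Sigma\Sigma$ [O] carries over. We know of no stronger hardness result, and of no earlier algorithm with a sublinear ratio.

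It turns out that the best ratio is a power of $n$, and that the power depends on the range. Define
$$\rho(n,R)=\max\Big\{n^{1/3},\ \min\{(nR)^{1/4},\,n^{1/2}\}\Big\},$$
and define $\theta$ by $\rho(n,n^\omega)=n^{\theta(\omega)}$. Thus
$$\theta(\omega)=\begin{cases}1/3&0\le\omega\le1/3,\\ (1+\omega)/4&1/3\le\omega\le1,\\ 1/2&\omega\ge1.\end{cases}$$

Section II proves that ratio $n^{\theta(\omega)-\varepsilon}$ is NP-hard for integer weights between $1$ and $n^\omega$ (theorem 1). Section III gives an algorithm with ratio $O(\rho(n,R)\log^3n)$ (theorem 2). Section IV extends the bounds to related objectives (theorems 3 and 4).

## II. The Complexity of the 2-g$\Sigma1/|\cdot|\Sigma$ Approximation Problem

The lower bounds are obtained by reduction from a gap version of the independent set problem. Let $\mathrm{ind}(H)$ be the size of a largest independent set of a graph $H$.

> **Gap Independent Set, GIS($\delta$):** Given a graph $H$ on $N$ vertices, distinguish the case $\mathrm{ind}(H)\ge N^{1-\delta}$ (a yes-instance) from the case $\mathrm{ind}(H)\le N^{\delta}$ (a no-instance).

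Zuckerman [Z] proved that this is NP-hard for every fixed $0<\delta<1/2$. We may assume that $N$ exceeds any given constant. We may also assume that $N$ is a power of two: start from GIS($\delta/2$) and add fewer than $N$ vertices, each adjacent to all other vertices.

We treat unweighted graphs first (lemma 1), since the main device appears there in its simplest form. One edge is forced into a cluster, and its cost can be reduced only by finding many vertices that join this cluster for free. A second construction (lemma 3) uses weights to make such vertices harder to find.

**Lemma 1:** From an instance $H$ of GIS($\delta$) one can construct in polynomial time an unweighted graph with $n\le2N^3$ vertices, such that $f^*\le2N^{\delta-1}$ for a yes-instance and $f^*\ge N^{-\delta}/3$ for a no-instance.

**Proof:** Take $H$, two new adjacent vertices $x$ and $y$, and a set $L$ of $N^3$ new vertices, each adjacent to $x$ and $y$ only.

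Let $I$ be an independent set of $H$ with $|I|\ge N^{1-\delta}$, and put $A=I\cup\{x,y\}$. Then $S(A)=1$. The other cluster contains $L$ and has at most $N^2$ internal edges. The value is therefore at most $N^{\delta-1}+N^{-1}$.

Now let $\mathrm{ind}(H)\le N^\delta$, and let $(A,B)$ be any 2-split. If $x$ and $y$ are separated, every vertex of $L$ has an uncut edge, and (1) gives $f(A,B)\ge1/2$. Suppose instead that $x,y\in A$. Deleting one end of each edge of $H$ inside $A$ leaves an independent set of $H$. Also, each vertex of $A\cap L$ brings its own edges into $A$. Hence
$$|A|\le 2+N^\delta+(S(A)-1)\le3N^\delta S(A).\qquad\square$$

In this construction the large cluster must absorb about $N^2$ edges, while the small cluster gains only about $N$ vertices. This is the source of the exponent $1/3$.

To do better, we make $H$ very small and introduce vertices of low degree for the $r$-tuples of vertices of $H$. Each vertex of $H$ is represented by a *switch*, and a tuple can join the small cluster for free when all of its switches are on. If large weights are available, a switch is a single heavy edge. Otherwise it is a complete bipartite graph, and we must prevent a 2-split from profiting by turning on a small part of it. For this we use a disperser. Dispersers are also the means of amplifying the gap in [Z].

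**Lemma 2:** Fix integers $r\ge1$ and $j\ge0$. Let $N$ be a sufficiently large power of two, let $s=N^j$, and let $Z$ be a set of $N^rs$ elements. In time polynomial in $N$ one can construct sets $\Gamma(z)\subseteq\{1,\dots,s\}$, for $z\in Z$, such that:

i) $|\Gamma(z)|\le N$ for every $z$;

ii) for every $C\subseteq\{1,\dots,s\}$ with $|C|\le s/2$, fewer than $Ns$ elements $z$ have $\Gamma(z)\subseteq C$.

**Proof:** For $j=0$ take $\Gamma(z)=\{1\}$. For $j\ge1$ we use the following theorem of Guruswami, Umans and Vadhan [GUV]. For each fixed $\eta>0$ and all $\kappa\le\ell$, there is a polynomial-time computable map
$$\mathrm{Ext}:\{0,1\}^\ell\times\{0,1\}^{d}\to\{0,1\}^{m},\qquad d=O(\log\ell),\quad m\ge(1-\eta)\kappa,$$
with this property: if the first argument is uniform on a set of at least $2^\kappa$ strings, and the second is uniform and independent of it, then the output is within statistical distance $1/4$ of uniform.

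Write $N=2^b$ and take $\ell=(r+j)b$, $\kappa=(j+1)b$ and $\eta=1/(j+1)$. Truncate the output to $jb$ bits. Identify $Z$ with $\{0,1\}^\ell$, and let $\Gamma(z)$ be the set of values of $\mathrm{Ext}(z,\cdot)$. Then $|\Gamma(z)|\le(\log N)^{O(1)}\le N$. If ii) failed, some set of $Ns=2^\kappa$ strings would give an output supported on $C$. Such an output is at distance at least $1/2$ from uniform. $\square$

**Lemma 3:** Fix integers $r\ge5$ and $0\le j\le r$. From an instance $H$ of GIS($1/r$) one can construct in polynomial time a graph with $N^{2r+j}\le n\le2N^{2r+j}$ vertices and integer weights between $1$ and $N^{2r-j}$, such that $f^*\le N^{2-r}$ for a yes-instance and $f^*\ge1/(2N^2)$ for a no-instance.

**Proof:** Let $s=N^j$. The graph is the following.

> **Vertex set:** There are two vertices $x$ and $y$, and a set $L$ of $N^{2r}s$ vertices. For each vertex $v$ of $H$ there are two sets $P_v=\{p_{v,1},\dots,p_{v,s}\}$ and $Q_v$, with $s$ vertices each. Finally there is the set $Z=V(H)^r\times\{1,\dots,s\}$, to which lemma 2 is applied. We say that $z=(v_1,\dots,v_r,i)$ *mentions* $v_1,\dots,v_r$.
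>
> **Edges and weights:**
>
> (a) The edge $xy$ has weight $s$.
>
> (b) Each vertex of $L$ is joined to $x$ and to $y$ with weight $1$.
>
> (c) For each $v$, all pairs between $P_v$ and $Q_v$ are joined with weight $N^{2r-j}$. The total for one $v$ is $|L|$.
>
> (d) For each edge $uv$ of $H$, all pairs between $Q_u$ and $Q_v$ are joined with weight $N^{r-j}$. The total for one edge of $H$ is $|Z|$.
>
> (e) Each $z\in Z$ is joined with weight $1$ to $p_{v,h}$, for every $v$ that it mentions and every $h\in\Gamma(z)$.

The bounds on $n$ and on the weights are immediate. The lemma follows from two claims.

**Claim 1:** If $H$ has an independent set $I$ with $|I|\ge N^{1-1/r}$, then $f^*\le N^{2-r}$.

**Proof:** Let $A$ consist of $x$ and $y$, the sets $Q_v$ for $v\in I$, the sets $P_v$ for $v\notin I$, and all $z$ that mention only vertices of $I$. The only edge inside $A$ is $xy$. So $S(A)=s$, while $|A|\ge|I|^rs\ge N^{r-1}s$.

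The edges inside $B=V\setminus A$ are all of types (d) and (e). So $S(B)\le(N^2/2+rN)|Z|$, while $|B|\ge|L|=N^r|Z|$. For $N\ge2r+2$ we obtain
$$f(A,B)\le\frac{N+N^2/2+rN}{N^r}\le N^{2-r}.$$

**Claim 2:** If $\mathrm{ind}(H)\le N^{1/r}$, then every 2-split has value at least $1/(2N^2)$.

**Proof:** We may assume that $f(A,B)<1/8$. Since $n\le2|L|$, inequality (1) gives $U(A,B)<|L|/4$. The edges (b) then force $x$ and $y$ into the same cluster, say $A$. Consequently
$$S(A)\ge s\qquad\text{and}\qquad S(A)\ge|A\cap L|.$$

Let $J$ be the set of $v$ for which more than half of $P_v$ lies in $B$. For $v\in J$, more than half of $Q_v$ lies in $A$, since otherwise the edges (c) would give $S(B)\ge|L|/4$. We use $J$ to bound $|A\cap Z|$.

If $J$ contains two adjacent vertices of $H$, the edges (d) give $S(A)\ge|Z|/4$. Hence $|A\cap Z|\le4S(A)$.

Otherwise $|J|\le N^{1/r}$, and each $z\in A\cap Z$ is of one of three kinds.

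i) It has a neighbor in $A$. There are at most $S(A)$ such vertices, because no edge joins two vertices of $Z$.

ii) It mentions only vertices of $J$. There are at most $|J|^rs\le Ns$ such vertices.

iii) It has no neighbor in $A$ and mentions some $v\notin J$. Then $\Gamma(z)$ is contained in $\{h:p_{v,h}\in B\}$, a set of at most $s/2$ elements. By lemma 2 there are fewer than $Ns$ such vertices for each $v$, and so at most $N^2s$ in all.

In both cases $|A\cap Z|\le4S(A)+(N+N^2)s$. Counting also $x$, $y$, $A\cap L$ and all the sets $P_v$ and $Q_v$, we get
$$|A|\le2+S(A)+2Ns+4S(A)+(N+N^2)s\le(7+3N+N^2)\,S(A)\le2N^2S(A).\tag{2}$$
This proves the claim, and with it the lemma. $\square$

**Theorem 1:** For all fixed $\omega\ge0$ and $0<\varepsilon<1/3$, it is NP-hard to approximate the 2-g$\Sigma1/|\cdot|\Sigma$ problem with ratio $n^{\theta(\omega)-\varepsilon}$ on graphs whose edge weights are integers between $1$ and $n^\omega$.

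**Proof:** For $\omega\le1/3$ use lemma 1. The gap is $N^{1-2\delta}/6$, which exceeds $n^{1/3-\varepsilon}$ for $\delta=\varepsilon$ and large $N$.

For $1/3\le\omega\le1$ use lemma 3 with $j=\lceil2r(1-\omega)/(1+\omega)\rceil$. Then $0\le j\le r$ and $2r-j\le\omega(2r+j)$, so no weight exceeds $n^\omega$. The gap is $N^{r-4}/2\ge\frac14n^{(r-4)/(2r+j)}$, and
$$\frac{r-4}{2r+j}\ge\frac{r-4}{4r/(1+\omega)+1}.$$
The right side tends to $(1+\omega)/4$, so a large constant $r$ suffices.

For $\omega>1$ use the instances constructed for $\omega=1$. $\square$

## III. A Matching Approximation Algorithm

We now show that all three parts of theorem 1 are tight. The algorithm uses two known subroutines.

> **Clause deletion:** Given weighted clauses of at most two literals over $n$ variables, find a truth assignment that minimizes the weight of the violated clauses.

This problem has a deterministic polynomial-time algorithm with ratio $\lambda=O(\log^2n)$, obtained by applying the directed multicut algorithm of Klein, Plotkin, Rao and Tardos [KPRT] to the implication graph.

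> **Cut of given size:** Given a weighted graph and an integer $0<t<n$, find a set $X$ of exactly $t$ vertices that minimizes the weight $\partial(X)$ of the edges leaving $X$.

For $t=n/2$, Räcke [R] gave a polynomial-time algorithm with ratio $\mu=O(\log n)$. The same bound follows for every $t$. Passing to complements, assume $t\le n/2$. Then guess a vertex of $X$, attach $n-2t$ new vertices to it by edges too heavy to cut, and bisect. We take $\lambda,\mu\ge1$ to be integers.

Delete the edges of weight zero and scale the remaining weights into $[1,R]$. A bipartite graph has $f^*=0$ and is solved directly. Otherwise $1/n\le f^*\le nR$. Write $\rho=\rho(n,R)$. Graphs of bounded size can be solved by exhaustive search, so we assume that
$$\rho\ge n^{1/3}\ge8\lambda.$$

Fix an optimal 2-split $(A^*,B^*)$ with $a=|A^*|\le n/2$. Let $\tau$ be the integer power of two with $f^*\le\tau<2f^*$. Then
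$$S(A^*)\le a\tau,\qquad S(B^*)\le U(A^*,B^*)\le n\tau.\tag{3}$$

There are polynomially many possibilities for $a$ and $\tau$, and for the few vertices and sizes guessed below. The algorithm tries all of them, carries out each construction whenever it is defined, and returns the best 2-split obtained. It therefore suffices to analyze the correct guesses.

The first lemma handles large $a$. It rests on the familiar fact that two partitions with little uncut weight differ by a light cut; see, for example, [GGHNW].

**Lemma 4:** One can find in polynomial time a 2-split with $U(A,B)\le3\lambda\mu\,U(A^*,B^*)$ in which both clusters have at least $a/4$ vertices.

**Proof:** Let $U^*=U(A^*,B^*)$. Use one variable for each vertex, true when the vertex is in the first cluster. For each edge $uv$ take the clauses $u\vee v$ and $\bar u\vee\bar v$, both of weight $W(uv)$. Clause deletion gives a partition $(A_1,B_1)$ with $U(A_1,B_1)\le\lambda U^*$. Name its sides so that $|A_1|\le|B_1|$; here $A_1$ may be empty. If $|A_1|\ge a/4$ we are done.

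Otherwise the symmetric difference $X=A_1\triangle A^*$ has size strictly between $3a/4$ and $5a/4$. An edge leaving $X$ is uncut in exactly one of the two partitions, so $\partial(X)\le(\lambda+1)U^*$. Guess $|X|$ and find a set $X'$ of that size with $\partial(X')\le\mu(\lambda+1)U^*$.

Put $A=A_1\triangle X'$ and $B=V\setminus A$. Then $a/2<|A|<3a/2\le3n/4$, and so $|B|>n/4\ge a/2$. Only edges leaving $X'$ change status, so $U(A,B)\le\lambda U^*+\partial(X')\le3\lambda\mu U^*$. $\square$

When $a$ is small, edges inside $A$ are much more expensive than edges inside $B$. Clauses can express this difference, and they can also keep $A$ from being too large. The difficulty is to keep $A$ from being too small. We can do so if we know a measure on $V$ that is almost entirely carried by $A^*$.

Call a non-negative function $c$ on $V$ a *guide* if $c(V)>0$ and $c(B^*)\le c(V)/(8\lambda)$, where $c(X)=\sum_{v\in X}c(v)$.

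**Lemma 5:** Given a guide $c$, one can find in polynomial time a partition $(A,B)$ with
$$S(A)\le4\lambda a\tau,\qquad S(B)\le4\lambda n\tau,\qquad|A|\le4\lambda a,\qquad c(A)\ge c(V)/2.$$

**Proof:** For each edge $uv$ take the clause $\bar u\vee\bar v$ with weight $W(uv)/(a\tau)$, and the clause $u\vee v$ with weight $W(uv)/(n\tau)$. For each vertex $v$ take the clause $\bar v$ with weight $1/a$, and the clause $v$ with weight $8\lambda c(v)/c(V)$. A partition $(A,B)$ violates clauses of total weight
$$\frac{S(A)}{a\tau}+\frac{S(B)}{n\tau}+\frac{|A|}{a}+\frac{8\lambda\,c(B)}{c(V)}.$$
For $(A^*,B^*)$ each term is at most one. Clause deletion therefore returns a partition for which each term is at most $4\lambda$. $\square$

The next lemma is the main step. It shows that either a single vertex or its neighborhood supplies a sufficiently large guide, or the small cluster can be enlarged directly. Call a 2-split *good* if
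$$S(A)\le66\lambda a\tau,\qquad S(B)\le12\lambda\rho n\tau,\qquad\frac{a}{32\rho}\le|A|\le\frac n2.$$
A good 2-split has value $O(\lambda\rho\tau)$.

**Lemma 6:** If $a<n/\rho$, one can find a good 2-split in polynomial time.

**Proof:** We have $4\lambda a\le n/2$. So a partition produced by lemma 5 is a good 2-split as soon as $|A|\ge a/(32\rho)$.

Guess a vertex of $A^*$. Its indicator function is a guide, and lemma 5 gives a 2-split $(A_0,B_0)$ with $|A_0|\ge1$. If $|A_0|\ge a/\rho$ we are done. Assume from now on that
$$1\le|A_0|<a/\rho.$$
Then $\rho<a<n/\rho$. In particular $\rho<\sqrt n$, and the definition of $\rho$ gives $\rho^4\ge nR$. Since also $\rho^3\ge n$ and $\rho\ge8$, we have
$$8\le\rho<a<\frac n\rho\le\rho^2,\qquad\rho^4\ge nR,\qquad|A^*\cap B_0|\ge\frac{7a}8.\tag{4}$$

Call a vertex *heavy* if the total weight of its edges is at least
$$\Lambda=8\lambda n\tau\cdot\frac{\rho^2}{a}.$$
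There are three cases.

*Case 1: $n\tau\le a/(128\lambda)$.* All weights are at least one. The number of vertices that meet an edge inside $A^*$ or inside $B_0$ is therefore at most
$$2\big(S(A^*)+S(B_0)\big)\le10\lambda n\tau\le a/8.$$
By (4), at least $3a/4$ vertices of $A^*\cap B_0$ meet no such edge. All of their neighbors lie in $T=A_0\cap B^*$.

If $B_0$ contains at least $a/4$ isolated vertices of $G$, move $\lceil a/4\rceil$ of them into $A_0$. The internal weights do not change, and the first cluster now has between $a/4$ and $a$ vertices. The result is good.

Otherwise at least $a/2$ vertices of $A^*$ have a neighbor in $T$. Let $\mathcal N(u)$ be the set of neighbors of $u$. Since $T\subseteq B^*$, we have $\sum_{u\in T}|\mathcal N(u)\cap B^*|\le2S(B^*)\le2n\tau$. Hence
$$\sum_{u\in T}\Big(|\mathcal N(u)|-8\lambda\,|\mathcal N(u)\cap B^*|\Big)\ge\frac a2-16\lambda n\tau\ge\frac a4.$$
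As $|T|<a/\rho$, the term of some vertex $u$ is at least $\rho/4$. For this $u$, the indicator function of $\mathcal N(u)$ is a guide, and $|\mathcal N(u)|\ge\rho/4$. Guess $u$ and apply lemma 5. The resulting 2-split has $|A|\ge\rho/8\ge a/(8\rho)$, by (4), so it is good.

*Case 2: $n\tau>a/(128\lambda)$, and $B^*$ contains a heavy vertex $u$.* Guess $u$. Let $c(v)=W(uv)$ for the neighbors $v$ of $u$, and let $c(v)=0$ elsewhere. Since $a\le\rho^2$,
$$c(B^*)\le S(B^*)\le n\tau\le\frac{\Lambda}{8\lambda}\le\frac{c(V)}{8\lambda}.$$
Thus $c$ is a guide, and lemma 5 gives a partition with $c(A)\ge\Lambda/2$. No value of $c$ exceeds $R$. Using the case hypothesis and then (4),
$$|A|\ge\frac{\Lambda}{2R}=\frac{4\lambda n\tau\rho^2}{aR}>\frac{\rho^2}{32R}\ge\frac{n}{32\rho^2}>\frac{a}{32\rho}.$$
The 2-split is good.

*Case 3: every heavy vertex lies in $A^*$.* Let $K$ be the set of heavy vertices of $A_0$. The algorithm can compute $K$, and $K\subseteq A^*$. We keep $K$ in the first cluster and add a sparse set of vertices from $B_0$.

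Let $t=\lceil a/2\rceil$, and let $Y$ consist of the $t$ vertices of $B_0$ with the least total weight of edges to $K$. By (4), $A^*\cap B_0$ has at least $t$ vertices. Comparing $Y$ with $t$ of them shows that the edges between $Y$ and $K$ weigh at most $S(A^*)\le a\tau$. Also $S(Y)\le S(B_0)\le4\lambda n\tau$.

Let $b=\lceil a/\rho\rceil$, so that $2\le b\le2a/\rho\le t$. Repeatedly delete from $Y$ a vertex of largest weighted degree within the current set, until a set $Y'$ of $b$ vertices remains. A deletion from a set of $i$ vertices multiplies its internal weight by at most $(i-2)/i$. Therefore
$$S(Y')\le\frac{b(b-1)}{t(t-1)}\,S(Y)\le\frac{16}{\rho^2}\cdot4\lambda n\tau\le64\lambda a\tau,$$
where the last step uses $n/\rho^2\le\rho<a$.

Put $A=K\cup Y'$ and $B=V\setminus A$. Then $a/\rho\le|A|\le3a/\rho\le n/2$, and
$$S(A)\le S(K)+a\tau+S(Y')\le66\lambda a\tau.$$
An edge inside $B$ either lies inside $B_0$ or meets a vertex of $A_0$ that is not heavy. Hence
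$$S(B)\le4\lambda n\tau+\frac a\rho\,\Lambda=4\lambda n\tau+8\lambda\rho n\tau\le12\lambda\rho n\tau.$$
The 2-split is good. $\square$

**Theorem 2:** The 2-g$\Sigma1/|\cdot|\Sigma$ problem has a deterministic polynomial-time algorithm with ratio $O(\rho(n,R)\log^3n)$. In particular, the ratio is $O(n^{1/2}\log^3n)$ for arbitrary weights and $O(n^{1/3}\log^3n)$ for unweighted graphs.

**Proof:** If $a\ge n/\rho$, then by (1) and (3) the 2-split of lemma 4 has value at most $12\lambda\mu n\tau/a\le12\lambda\mu\rho\tau$. If $a<n/\rho$, the 2-split of lemma 6 has value $O(\lambda\rho\tau)$. Finally, $\tau<2f^*$ and $\lambda\mu=O(\log^3n)$. $\square$

With the randomized clause deletion algorithm of [ACMM], which has $\lambda=O(\sqrt{\log n})$, the factor $\log^3n$ becomes $\log^{3/2}n$.

## IV. Related Problems

The definition of a k-split in [G] also allows clusters to overlap. Of the objectives in table 1, only $f$ can benefit from this, since the others never decrease when a cluster grows. The benefit is at most a constant factor.

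**Theorem 3:** Theorems 1 and 2 remain true if the two clusters may overlap. They also remain true if $f$ is replaced by $\max\{S(A)/|A|,\ S(B)/|B|\}$.

**Proof:** Let $A'$ and $B'$ be nonempty sets with $A'\cup B'=V$ and $|A'|\le|B'|$. Then $|V\setminus B'|\le\lfloor n/2\rfloor$, so we can choose $A$ with
$$V\setminus B'\subseteq A\subseteq A',\qquad|A|=\min\{|A'|,\lfloor n/2\rfloor\}.$$
Put $B=V\setminus A$, which is a subset of $B'$. We have $|A|\ge|A'|/3$ and $|B|\ge|B'|/2$, so $f(A,B)\le3f(A',B')$. Thus allowing overlap changes the optimum by a factor of at most three. Replacing the sum by the maximum changes every value by a factor of at most two. Constant factors affect neither theorem. $\square$

One may also divide by a higher power of the size. Let
$$f_\gamma(A,B)=\frac{S(A)}{|A|^\gamma}+\frac{S(B)}{|B|^\gamma}.$$
For $\gamma=2$, each cluster is charged half the expected dissimilarity of two independently chosen members.

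**Theorem 4:** Fix an integer $\gamma\ge1$. For arbitrary weights, $f_\gamma$ can be minimized with ratio $O(n^{\gamma/2}\log^3n)$ in polynomial time, and ratio $n^{\gamma/2-\varepsilon}$ is NP-hard for every fixed $0<\varepsilon<1/2$.

**Proof:** For the algorithm, let $(A^*,B^*)$, $a$ and $\tau$ refer to the optimum of $f_\gamma$. Then $S(A^*)\le a^\gamma\tau$ and $U(A^*,B^*)\le n^\gamma\tau$. If $a\ge\sqrt n$, lemma 4 gives value $O(\lambda\mu(n/a)^\gamma\tau)$. If $a<\sqrt n$, apply the proof of lemma 5 with $a^\gamma\tau$ and $n^\gamma\tau$ in place of $a\tau$ and $n\tau$, using the indicator function of a vertex of $A^*$ as the guide. We obtain $1\le|A|\le n/2$ and value $O(\lambda a^\gamma\tau)$.

For the lower bound, take the graph of lemma 3 with $j=0$, so that $s=1$, $|Z|=N^r$ and $|L|=N^{2r}$. Give the edges of types (a) to (e) the weights
$$1,\qquad|L|^{\gamma-1},\qquad|L|^\gamma,\qquad|Z|^\gamma,\qquad|Z|^{\gamma-1},$$
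respectively. For a yes-instance and large $N$, the 2-split of claim 1 has value at most
$$N^{-\gamma(r-1)}+(N^2/2+r)N^{-\gamma r}\le N^{\gamma(2-r)}.$$

Consider any 2-split of a no-instance. If it separates $x$ from $y$, or leaves an edge of type (c) uncut, then its value is at least $(|L|/n)^\gamma\ge2^{-\gamma}$. Otherwise let $x,y\in A$, put $\sigma=S(A)^{1/\gamma}\ge1$, and define $J$ as in claim 2. As before, $Q_v\subseteq A$ for $v\in J$.

We have $|A\cap L|^\gamma\le|A\cap L|\,|L|^{\gamma-1}\le S(A)$, so $|A\cap L|\le\sigma$. In the same way, at most $\sigma$ vertices of $A\cap Z$ have a neighbor in $A$. If $J$ contains two adjacent vertices, then $|Z|\le\sigma$. The counts ii) and iii) of claim 2 do not involve the weights. Hence (2) holds with $\sigma$ in place of $S(A)$, and the value is at least $(2N^2)^{-\gamma}$.

The gap is $(N^{r-4}/2)^\gamma$, while $n\le2N^{2r}$. Taking $r$ to be a large constant completes the proof. $\square$
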